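# Clustering a union of dependent subspaces with missing data: a Slepian–Wolf bound on the number of columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how dependence among subspaces changes the number of columns needed to recover them from incomplete data. Consider $K$ distinct subspaces of $\mathbb R^n$, of dimensions $r_1,\dots,r_K$, with arbitrary algebraic relations among them but in general position with respect to the coordinate axes. Subspace $k$ supplies $c_k$ generic noiseless columns, each observed in $l_k>r_k$ random entries. Let $D(B)$ be the number of parameters left in a set $B$ of subspaces once the others are known. The inequalities $\sum_{k\in B}c_k(l_k-r_k)\ge D(B)$ are necessary for recovering the subspaces, even when the clusters are given. We prove that, with a factor $1+\varepsilon$ on the right, they suffice to recover the subspaces, the clusters and all missing entries with probability $1-\delta$. This assumes $l_k-r_k\le l_k/(CL)$, $l\le n/C$ and $c_k\ge ClL^2$, where $l=\max_k l_k$, $L=\log(nK/\delta)$ and $C=C(\varepsilon)$. Without the first assumption, a factor $O(L)$ suffices. The recovery rule needs no knowledge of $K$, the dimensions or the relations. The result is information-theoretic and gives no efficient algorithm.

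**Keywords:** Subspace clustering; Matrix completion; Dependent subspaces; Sample complexity

## 1. Introduction

Trajectories, images and network measurements are often modeled as the columns of a matrix $\mathbf U$, each lying in one of $K$ unknown subspaces of $\mathbb R^n$. When only some entries are sampled, one has to find the subspaces, group the columns and fill in the matrix at the same time. A basic question is how many columns this takes [3,11,14,15,16].

Pimentel-Alarcón and Nowak [16] studied independently chosen subspaces of a common dimension $r$, and gave the bound of $(r+1)(n-r+1)$ columns per subspace. Ashraphijuo and Wang [3] allowed dependent subspaces of different dimensions. Their bound is $K(r_{\max}+1)(n-r_{\max}+1)$ columns per subspace, so dependence appears as a cost. Both bounds ask for more than $2r_{\max}$ samples per column. As in [11,17], each subspace has to be determined by its own columns.

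However, related subspaces carry information about each other. They may be nested, share a common part, or lie in a common larger subspace. The columns from one should then help to determine the others, although we do not know which columns these are. Earlier work on joint recovery treats several rank constraints with known column groups [2], counts parameters for general linear measurements [1,5], or lifts the data to tensors [14]. To our knowledge, none of it gives the number of columns for a general dependence structure under entrywise sampling with unknown clusters.

In this paper, we show that this number is governed by inequalities of the form found by Slepian and Wolf for correlated sources [19], with dimension in place of entropy. A column with $l_k$ samples from an $r_k$-dimensional subspace gives $l_k-r_k$ equations. Every set of subspaces must therefore receive at least as many equations as it has parameters given the remaining subspaces. Related inequalities appear in distributed compressed sensing [10].

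Our main result, Theorem 3.7, is that this necessary condition is nearly sufficient. It holds for every dependence structure, provided that the subspaces are in general position with respect to the axes, each column is sampled in a small fraction of its entries, and each subspace supplies at least $ClL^2$ columns. The loss is a factor $1+\varepsilon$ when $l_k-r_k\le l_k/(CL)$, and is logarithmic otherwise. The sharp range includes the minimal sampling $l_k=r_k+1$ whenever $r_k\ge CL$. In particular, dependent subspaces can be recovered from far fewer than $r(n-r)$ columns each, and in some cases from polylogarithmically many (Corollary 3.8).

The proof reduces uniqueness to a linear problem, in the spirit of the stress arguments of rigidity theory [7,18] and the comparison of measurement varieties in [12]. We solve that problem using only a dimension count and the symmetry among the rows. Symmetry and counting play similar roles for erasure codes in [13].

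## 2. Background

We write $[n]=\{1,\dots,n\}$ and identify a real subspace with its complexification. For a set $F$ of rows, $S|_F$ is the projection of $S$ onto the coordinates in $F$. An *arrangement* is a tuple $\mathbf S=(S_1,\dots,S_K)$ of subspaces of $\mathbb C^n$. A point of an irreducible variety defined over $\overline{\mathbb Q}$ is *generic* if it lies on no proper subvariety defined over $\overline{\mathbb Q}$.

**Definition 2.1.** A *model* is an irreducible closed subvariety $\mathcal Y\subseteq\prod_{k=1}^K\mathrm{Gr}(n,r_k)$ that is defined over $\overline{\mathbb Q}$ and invariant under the simultaneous action of $\mathrm{GL}_n$. The *conditional dimension* of $B\subseteq[K]$ is
$$D(B)=\dim\mathcal Y-\dim \mathrm{pr}_{[K]\setminus B}(\mathcal Y),$$
where $\mathrm{pr}_{[K]\setminus B}$ forgets the subspaces in $B$.

The full product is the model of independent subspaces, with $D(B)=\sum_{k\in B}r_k(n-r_k)$. Flags form another model.

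Throughout, the true arrangement $\mathbf S$ is a real generic point of some model $\mathcal Y$, and its members are distinct and nonzero. This puts no restriction on the relations among the subspaces. Indeed, take any real arrangement $\mathbf S^\circ$, and let $\mathcal Y^\circ$ be the smallest variety over $\overline{\mathbb Q}$ containing it. If $g$ is a random matrix with a density, then $g\mathbf S^\circ$ is almost surely a generic point of the model $\overline{\mathrm{GL}_n\cdot\mathcal Y^\circ}$. This is what we mean by general position with respect to the axes.

The matrix $\mathbf U$ has $c_k$ columns from source $k$, drawn independently with densities on the real subspace $S_k$. Column $u_j$ has the unknown source $k(j)$. It is sampled on a uniformly random set $\omega_j\subseteq[n]$ of size $l_{k(j)}>r_{k(j)}$, independently of everything else. The sampled entries form $\mathbf U_\Omega$. Given $0<\delta<1$, we put
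$$l=\max_k l_k,\qquad L=\log(nK/\delta).$$

**Definition 2.2.** An *explanation* of $\mathbf U_\Omega$ consists of a model $\mathcal Y'$ with any number $K'$ of subspaces of any dimensions, an arrangement $\mathbf S'\in\mathcal Y'$, an assignment $k'(\cdot)$ of the columns, and a completion $\mathbf U'$ of $\mathbf U_\Omega$ with $u'_j\in S'_{k'(j)}$ for all $j$. Its *cost* is its number of parameters,
$$\dim\mathcal Y'+\sum_j\dim S'_{k'(j)}.$$

The arrangement $\mathbf S'$ need not be real or generic. Our recovery rule takes an explanation of least cost and breaks ties by the least $K'$.

## 3. Main results

We first record three consequences of genericity, which hold with probability one. Call a $q$-dimensional subspace *uniform* if it projects bijectively onto every set of $q$ coordinates.

**(G1)** Each $S_k$ is uniform, since $\mathcal Y$ projects onto $\mathrm{Gr}(n,r_k)$. Thus a vector of $S_k$ with $r_k$ zero entries is zero.

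**(G2)** We use generic smoothness in the following form [8, Ch. III, §10]. A morphism of irreducible varieties over $\overline{\mathbb Q}$ sends a generic point to a generic point of the closure of its image. Both points are smooth, and the differential maps the first tangent space onto the second.

Let $T\subseteq\bigoplus_k\mathrm{Hom}(S_k,\mathbb C^n/S_k)$ be the tangent space of $\mathcal Y$ at $\mathbf S$, and let $T_B$ consist of the $h\in T$ with $h_k=0$ for $k\notin B$. Then $\dim T_B=D(B)$.

The pair $(\mathbf S,\mathbf U)$ is a generic point of the vector bundle $\mathcal X$ over $\mathcal Y$ defined by the conditions $u_j\in S_{k(j)}$. The dimension of $\mathcal X$ is the true cost. Its tangent vectors are the pairs $(h,\dot{\mathbf U})$ with $h\in T$ and $\dot u_j\equiv h_{k(j)}(u_j)$ modulo $S_{k(j)}$. We write $\pi:\mathcal X\to\mathbb C^\Omega$ for the sampling map.

**(G3)** A permutation of the rows sends $\mathbf S$ to another generic point of $\mathcal Y$. Linear maps built algebraically from $\mathbf S$, $T$, generic columns and given sets of rows have the same rank at all generic points. Hence these ranks do not change when the sets of rows are simultaneously permuted.

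The necessary condition follows at once.

**Proposition 3.1.** *Suppose that $\sum_{k\in B}c_k(l_k-r_k)<D(B)$ for some $B$. Then, for every sampling pattern, a continuum of real arrangements in $\mathcal Y$ fit $\mathbf U_\Omega$ with the true assignment.*

**Proof.** The condition $h_k(u_j)|_{\omega_j}\in S_k|_{\omega_j}$, with $k=k(j)$, consists of $l_k-r_k$ linear equations. So some nonzero $h\in T_B$ satisfies it for every column, and $d\pi$ has a nonzero kernel. The variety $\mathcal X$ has a real generic point and is therefore invariant under conjugation. Its real points near $(\mathbf S,\mathbf U)$ form a manifold of real dimension $\dim\mathcal X$, on which $\pi$ has constant rank. Hence the real fiber has positive dimension. By (G1), nearby points of this fiber are determined by their arrangements. □

Five lemmas lead to the sufficient condition. The first estimates the number of new equations in one column.

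**Lemma 3.2.** *Let $Q\subseteq Z\subseteq\mathbb C^P$ be subspaces, with $Q$ uniform of dimension $q\ge1$. Let $\omega$ be a uniformly random subset of $P$ of size $\lambda=q+t$, where $t\ge1$ and $p=|P|\ge3\lambda$. Put*
$$e(F)=\dim Z|_F-\dim Q|_F,\qquad \gamma=\min_{F\subseteq P}\Big\{e(F)+\frac{\lambda\,|P\setminus F|}{p}\Big\}.$$

*(a) We have $\mathbb E\,e(\omega)\ge\min\{t,\gamma\}/72$.*

*(b) For each $0<\eta<1$ there is $C_1=C_1(\eta)\ge72$ such that, if $p\ge C_1\lambda$, $0<\tau\le t$ and $\gamma\ge C_1\tau$, then $\mathbb E\,e(\omega)\ge(1-\eta)\tau$.*

**Proof.** Consider the matroid on $P$ with rank function $\dim Z|_F$. Any $q$ rows are independent, so $e(F)=\operatorname{rank}F-q$ when $|F|\ge q$.

Suppose first that $t\ge q$. Let $G(v)$ be the mean of $e$ on a random set of size $v$. For $v\ge q$, the increment $G(v+1)-G(v)$ is the probability that a new row lies outside the closure of $v$ random rows. These increments are nonincreasing, and $G(q)=0$. If $F$ is the closure of $2\lambda$ random rows, then $\mathbb E\,e(F)=G(2\lambda)$ and $\mathbb E|P\setminus F|/p\le G(2\lambda)/\lambda$. Thus $\gamma\le2G(2\lambda)$, and concavity gives
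$$G(\lambda)\ge\frac{t}{q+2t}G(2\lambda)\ge\frac\gamma6 .$$
This proves both parts in this case.

Now let $t<q$. Fix $\alpha\in(0,1)$ with $\alpha p\ge q$, and call a flat *large* if it has at least $\alpha p$ rows. Choose large flats $F_1,F_2,\dots$ for as long as possible, each of least rank among those meeting every earlier one in fewer than $q$ rows.

Every large flat $F$ meets some $F_a$ in at least $q$ rows. For the first such $a$, we have $e(F_a)\le e(F)$. Submodularity then gives
$$e(F\cup F_a)\le e(F)+e(F_a)\le2e(F).\tag{1}$$

Reveal $\omega$ in random order. Let $\omega^0$ be its first $q$ rows, and put $X=\min_a\lceil e(F_a\cup\omega^0)/2\rceil$. Before each of the next $\min\{t,X\}$ steps, the value of $e$ on the revealed rows is less than $X$. By (1), their closure is not large. The step therefore raises $e$ with probability at least $1-\alpha$, so
$$\mathbb E\,e(\omega)\ge(1-\alpha)\,\mathbb E\min\{t,X\}.\tag{2}$$

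Couple $\omega^0$ so that it contains $q$ independent uniform draws from $P$. Let $X_a$ be the value of $e$ on $F_a$ together with these draws, and let $\mu_a=\mathbb EX_a$. The closure of this set misses on average at most a fraction $\mu_a/q$ of the rows, again because expected increments decrease. Since $\lambda<2q$, we obtain $\gamma\le3\mu_a$.

Omitting one draw lowers $X_a$ by at most one, and at most $X_a$ of the draws have this effect. The Efron–Stein inequality [4, Ch. 3] gives $\operatorname{Var}X_a\le\mu_a$.

For (a), take $\alpha=2/3$. Any two large flats share at least $q$ rows, so only $F_1$ is chosen. For integers $x\ge0$ and $v\ge1$,
$$\min\{v,x\}\ge x-\frac{x(x-1)}{2v}.$$
Take $v=\max\{t,\lceil\mu_1\rceil\}$. Since $\mathbb EX_1(X_1-1)\le\mu_1^2$,
$$\mathbb E\min\{t,X_1\}\ge\frac tv\,\mathbb E\min\{v,X_1\}\ge\frac{t\mu_1}{2v}\ge\frac{\min\{t,\mu_1\}}4 .$$
Together with (2), $X\ge X_1/2$ and $\mu_1\ge\gamma/3$, this proves (a).

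For (b), part (a) suffices if $\tau\le t/72$. Otherwise take $\alpha=\eta/2$, and note that $\mu_a\ge C_1t/216$ for every $a$. If $C_1$ is large, fewer than $H=\lceil2/\alpha\rceil$ flats are chosen, since $H$ of them would cover at least $2p-H^2q/2>p$ rows. Chebyshev's inequality gives $\Pr(X_a<2t)\le4/\mu_a$. For large $C_1$, we thus have $X\ge t$ with probability at least $1-\eta/2$, and (2) finishes the proof. □

The next lemma turns a constant probability into a high one by adding a few columns. It is a form of Talagrand's concentration inequality for the two-point space [20]. We include a proof.

**Lemma 3.3.** *Let $f:\mathbb N^M\to\mathbb R$ be bounded, with $0\le f(\nu)-f(\nu+e_a)\le l$ for every $\nu$ and every unit vector $e_a$. Let $\nu(s)$ have independent Poisson coordinates with means proportional to $s$. Then, for $0<s<s'$, $z>0$ and real $v$,*
$$\Pr\{f(\nu(s))\le v\}\,\Pr\{f(\nu(s'))\ge v+z\}\le(s/s')^{z/l}.$$

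**Proof.** Rescale so that $l=1$, and let $\theta=\log(s'/s)$. By Markov's inequality, it is enough to show
$$\mathbb E_{s}e^{-\theta f}\cdot\mathbb E_{s'}e^{\theta f}\le1.\tag{3}$$
A Poisson variable is a limit of sums of Bernoulli variables. It therefore suffices to treat independent Bernoulli coordinates, each with parameters $p$ and $p'=e^\theta p$ in the two expectations.

For one coordinate, put $x=f(0)-f(1)\in[0,1]$. The left side of (3) equals
$$1+(e^{\theta x}-1)\big(p(1-p')-p'(1-p)e^{-\theta x}\big)\le1.$$
For several coordinates, define $\bar f(\nu_1)=\theta^{-1}\log\mathbb E_{s'}e^{\theta f(\nu_1,\cdot)}$. Then $0\le\bar f(0)-\bar f(1)\le1$. By induction, $\mathbb E_se^{-\theta f(\nu_1,\cdot)}\le e^{-\theta\bar f(\nu_1)}$. The one-coordinate case applied to $\bar f$ proves (3). □

We will apply one argument to two linear problems, so we give them a common form.

**Definition 3.1.** A *system* on $B\subseteq[K]$ consists of a set $P\subseteq[n]$ of at least $n-1$ rows, uniform subspaces $Q_k\subseteq\mathbb C^P$ of dimensions $1\le q_k\le r_k$, and a subspace
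$$E\subseteq\bigoplus_{k\in B}\mathrm{Hom}(S_k,\mathbb C^P/Q_k).$$
These data may depend on $\mathbf S$, but not on the columns or on $\Omega$. An element $h\in E$ *satisfies* a column $(u,\omega)$ from source $k\in B$, with $\omega\subseteq P$, if $h_k(u)|_\omega\in Q_k|_\omega$.

For $F\subseteq P$, let $h_k|_F$ be the induced map from $S_k$ to $\mathbb C^F/Q_k|_F$. The system is *symmetric* if the rank on $E$ of $h\mapsto(h_k|_{F_k})_{k\in B}$ is unchanged whenever one permutation of $P$ is applied to all the sets $F_k$.

For $W\subseteq E$, we write $W_k|_F=\{h_k|_F:h\in W\}$, and $W^A$ for the projection of $W$ onto the components in $A\subseteq B$. If $E$ is symmetric, so is $E^A$. Symmetry turns a bound on whole sources into a bound on individual rows.

**Lemma 3.4.** *Let $E$ be a symmetric system on $B$, and let $a_k\ge0$. Suppose that, for every $A\subseteq B$, the elements of $E$ vanishing outside $A$ form a space of dimension at most $\sum_{k\in A}a_k$. Then, for every subspace $W\subseteq E$ and all sets $F_k\subseteq P$,*
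$$\dim W\le\sum_{k\in B}\Big(\dim W_k|_{F_k}+(a_k+r_k^2)\frac{|P\setminus F_k|}{|P|}\Big).$$

**Proof.** Let $\tilde E$ be the preimage of $E$ in $\bigoplus_k\mathrm{Hom}(S_k,\mathbb C^P)$. For $X\subseteq B\times P$, let $g(X)$ be the dimension of the space of elements of $\tilde E$ whose $k$th component has zero $i$th row for all $(k,i)\notin X$. The function $g$ is supermodular. Writing $F_k=\{i:(k,i)\notin X\}$, uniformity of $Q_k$ gives
$$g(X)=\dim\{h\in E:h_k|_{F_k}=0\text{ for all }k\}+\sum_kr_k\max\{q_k-|F_k|,0\}.\tag{4}$$
In particular, $g$ is invariant under permutations of $P$.

Consider the supermodular function
$$g(X)-\sum_{(k,i)\in X}\frac{a_k+r_k^2}{|P|}.$$
Its maximizers are closed under union. The largest maximizer is therefore permutation invariant, and so has the form $A\times P$. At such a set the function is at most zero, by (4) and the hypothesis. Hence it is at most zero everywhere. By (4), this bounds the dimension of the kernel of $W\to\bigoplus_kW_k|_{F_k}$, and the lemma follows. □

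**Lemma 3.5.** *For each $0<\varepsilon\le1$ there is $C_0\ge2$ with the following property. Assume that $l\le n/C_0$ and $c_k\ge C_0lL^2$ for all $k$. Let $E$ be a symmetric system on $B$. Choose*
$$0<\tau_k\le\min\{l_k-q_k,\ l_k/(C_0L)\},$$
*and put $\beta_k=c_k\tau_k$ and $\beta(A)=\sum_{k\in A}\beta_k$. Then there is a nonrandom set $B'\subseteq B$ with*
$$\beta(B')\ge\beta(B)-(1+\varepsilon/2)\dim E$$
*for which the following holds with probability at least $1-e^{-3L}$. Every $h\in E$ that satisfies all columns with source in $B$ and $\omega_j\subseteq P$ has $h_k=0$ for all $k\in B'$.*

**Proof.** Put $\eta=\varepsilon/20$, and take $C_1$ from Lemma 3.2. We choose $C_0$ large in terms of $\eta$ and $C_1$. In particular, $L\ge1$ and $\eta^{-1}\le e^L$. Set
$$\Lambda=\eta C_0L/2,\qquad t_k=l_k-q_k,\qquad (s_1,s_2,s_3)=(1-3\eta,\,1-2\eta,\,1-\eta).$$

Let columns from source $k$ arrive in a Poisson process of rate $c_k$, with patterns uniform in $P$. By Chernoff's bound, at most $(1-\eta/2)c_k$ arrive by time $s_3$, and at least that many actual columns have their pattern in $P$. This holds for all $k$, except with probability $2Ke^{-8L}$. We may therefore work with the Poisson process.

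Let $W(s)\subseteq E$ be the space of elements satisfying the columns that arrive by time $s$. All dimensions below are differences of generic ranks. Almost surely, they depend only on the number of columns with each source and pattern.

*Step 1: the rate of one source.* Define
$$\Gamma_k(W)=\min_{F\subseteq P}\Big\{\dim W_k|_F+\Big(\frac{\beta_k}\eta+r_k^2\Big)\frac{|P\setminus F|}{|P|}\Big\}.$$
Adding a column lowers $\Gamma_k$ by an amount between $0$ and $l$.

For generic $u\in S_k$, let $Z\supseteq Q_k$ be the preimage in $\mathbb C^P$ of $\{h_k(u):h\in W\}$. In the notation of Lemma 3.2, the column $(u,\omega)$ lowers $\dim W$ by $e(\omega)$. Evaluating on a basis of $S_k$ shows that $\dim W_k|_F\le r_ke(F)$. Our assumptions give $r_k\le c_k/\Lambda$ and $\beta_k/\eta+r_k^2\le c_kl_k/\Lambda$. Hence $\Lambda\Gamma_k(W)\le c_k\gamma$.

By Lemma 3.2, the expected rate $R_k(W)=c_k\mathbb E\,e(\omega)$ at which source $k$ lowers $\dim W$ obeys
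$$R_k(W)\ge\min\{c_kt_k,\Lambda\Gamma_k(W)\}/72,\tag{5}$$
$$R_k(W)\ge(1-\eta)\beta_k\quad\text{if }\Lambda\Gamma_k(W)>C_1\beta_k.\tag{6}$$

*Step 2: counting.* Let $B_0$ be the set of $k\in B$ for which
$$\Pr\{\Lambda\Gamma_k(W(s_1))\le C_1\beta_k\}\ge\eta .$$
If $k\notin B_0$, monotonicity and (6) give $\mathbb ER_k(W(s))\ge(1-\eta)^2\beta_k$ for all $s\le s_1$. The total decrease is at most $\dim E$, so
$$\beta(B\setminus B_0)\le\frac{\dim E}{1-5\eta}.\tag{7}$$

For each $k\in B_0$, apply Lemma 3.3 to $\Gamma_k$ at times $s_1,s_2$, with $z=4c_k/\Lambda\ge8lL/\eta$. Except with probability $K\eta^{-1}e^{-8L}$, all $k\in B_0$ have
$$\Lambda\Gamma_k(W(s_2))\le C_1\beta_k+4c_k\le(C_1+4)c_kt_k .$$
On this event, monotonicity and (5) give
$$R_k(W(s))\ge\kappa\,\Gamma_k(W(s))\quad(k\in B_0,\ s\ge s_2),\qquad\kappa=\frac{\Lambda}{72(C_1+4)}.\tag{8}$$

*Step 3: exact vanishing.* Choose $B'\subseteq B_0$ to maximize $\beta(B')-\eta\dim E^{B'}$. Comparing $B'$ with $B_0$ and using (7), we get
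$$\beta(B')\ge\beta(B_0)-\eta\dim E\ge\beta(B)-(1+\varepsilon/2)\dim E .$$
Comparing $B'$ with $B'\setminus A$, for $A\subseteq B'$, we get
$$\dim E^{B'}-\dim E^{B'\setminus A}\le\beta(A)/\eta .$$
Thus Lemma 3.4 applies to $E^{B'}$ with $a_k=\beta_k/\eta$. It yields
$$w(s):=\dim W(s)^{B'}\le\sum_{k\in B'}\Gamma_k(W(s)).$$

A column from a source in $B'$ lowers $w$ by as much as it lowers $\dim W$, since its equations involve only that source. Other columns cannot raise $w$. So, on the event where (8) holds, $w$ decreases at expected rate at least $\kappa w$ after time $s_2$.

Initially $w\le Kn^2\le e^{2L}$. The conditional mean of $w(s_3)$ is therefore at most $e^{2L-\eta\kappa}$, which is at most $e^{-6L}$ for large $C_0$. As $w(s_3)$ is an integer, this also bounds the conditional probability that it is nonzero. The three failure probabilities sum to at most $e^{-3L}$. □

Now put $C=8C_0/\varepsilon$. Our sufficient conditions are
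$$l\le n/C,\qquad c_k\ge ClL^2\quad\text{for all }k,\tag{9}$$
$$\sum_{k\in B}c_k\min\Big\{l_k-r_k,\ \frac{l_k}{CL}\Big\}\ge(1+\varepsilon)D(B)\quad\text{for all }B\subseteq[K].\tag{10}$$
Let $e_i$ denote the $i$th coordinate vector of $\mathbb C^n$.

**Lemma 3.6.** *Under (9) and (10), the following holds with probability at least $1-\delta$. Suppose that $h^1,\dots,h^n\in T$, at least one of which is zero, and numbers $z_j$ satisfy*
$$\big(h^i_{k(j)}(u_j)-z_je_i\big)\big|_{\omega_j}\in S_{k(j)}|_{\omega_j}\quad\text{for all }i,j.\tag{11}$$
*Then all $h^i$ and all $z_j$ are zero.*

**Proof.** Fix $B$ with $D(B)>0$. We will find a nonrandom, nonempty $B''\subseteq B$ such that, except with probability $(n+1)e^{-3L}$, every such solution with all $h^i\in T_B$ has all $h^i\in T_{B\setminus B''}$. Let $\tau_k$ be the minimum in (10), and let $\beta_k=c_k\tau_k$.

*The first system.* Fix a row $i$. Take $P=[n]\setminus\{i\}$ and $Q_k=S_k|_P$, and let $E$ be the image of $T_B$ under restriction to $P$. This system is symmetric by (G3), and $\dim E\le D(B)$. Lemma 3.5 and (10) give a set $B'\subseteq B$ with
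$$\beta(B')\ge\varepsilon D(B)/2 .$$
By (G3), the same $B'$ works for every $i$, with the same probability.

Equation (11) says that $h^i$ satisfies every column that avoids row $i$. Thus, except with probability $ne^{-3L}$, we have $h^i_k|_{[n]\setminus\{i\}}=0$ for all $i$ and all $k\in B'$. Equivalently, there are unique linear functionals $\psi^i_k$ on $S_k$ with
$$h^i_k(u)\equiv\psi^i_k(u)\,e_i\pmod{S_k}\qquad(k\in B').\tag{12}$$

*The second system.* Let $M_i$ be the space of all tuples $(\psi^i_k)_{k\in B'}$ that satisfy (12) for some element of $T_B$. This space depends only on $\mathbf S$, $B$, $B'$ and $i$.

If $H$ is a set of at most $n-r_{\max}$ rows, the map
$$\bigoplus_{i\in H}M_i\to(T_B)^{B'},\qquad(\psi^i)_{i\in H}\mapsto\Big(\sum_{i\in H}\psi^i_k\,e_i \bmod S_k\Big)_{k\in B'}$$
is injective by (G1). Two such sets cover $[n]$, so $\sum_i\dim M_i\le2D(B)$.

Take $P=[n]$, and let each $Q_k$ be the line of constant vectors. Let $E$ be the image of $\bigoplus_iM_i$ under the map whose $k$th component is
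$$u\mapsto(\psi^1_k(u),\dots,\psi^n_k(u))\bmod Q_k .$$
This is a symmetric system on $B'$ by (G3), and $\dim E\le2D(B)$.

Apply Lemma 3.5 with $8\tau_k/\varepsilon$ in place of $\tau_k$. This is allowed because $8\tau_k/\varepsilon\le l_k/(C_0L)\le l_k-1$. We obtain $B''\subseteq B'$ with
$$\frac8\varepsilon\,\beta(B'')\ge4D(B)-3D(B)>0 .$$

If column $j$ has source $k\in B'$ and $i\in\omega_j$, then (11), (12) and (G1) give $\psi^i_k(u_j)=z_j$. This value does not depend on $i$, so our solution satisfies every column in the second system. Except with probability $e^{-3L}$, it follows that $\psi^1_k=\dots=\psi^n_k$ for all $k\in B''$. One of the $h^i$ is zero, so these functionals all vanish. Hence every $h^i$ lies in $T_{B\setminus B''}$.

Start with $B=[K]$ and repeat. The resulting sequence of sets is nonrandom, and it reaches a set with $D(B)=0$ in at most $K$ steps. The total failure probability is at most $K(n+1)e^{-3L}\le\delta$. At the end all $h^i$ vanish, and then (11) and (G1) give $z_j=0$. □

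We can now compare the truth with every other explanation.

**Theorem 3.7.** *For every $0<\varepsilon\le1$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $\mathbf S$ be a real generic point of any model, with distinct nonzero members, and let the data be generated as in Section 2. Assume (9) and (10). Then, with probability at least $1-\delta$:*

1. *No explanation of $\mathbf U_\Omega$ costs less than the true one.*
2. *Every explanation of least cost has $\mathbf U'=\mathbf U$.*
3. *Every explanation of least cost has $K'\ge K$. If $K'=K$, then its subspaces and its assignment are the true ones, up to renumbering.*

**Proof.** Assume the conclusion of Lemma 3.6.

Suppose that $(h,\dot{\mathbf U})$ lies in the kernel of $d\pi$. Then $h^1=h$, $h^2=\dots=h^n=0$ and $z=0$ solve (11), so $h=0$. By (G1), also $\dot{\mathbf U}=0$. Hence the closure $\mathcal Z$ of $\pi(\mathcal X)$ has dimension equal to the true cost, and $\mathbf U_\Omega$ is a generic point of $\mathcal Z$.

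Any explanation defines, in the same way, an irreducible variety $\mathcal Z'\subseteq\mathbb C^\Omega$ over $\overline{\mathbb Q}$. Its dimension is at most the cost of that explanation. It contains $\mathbf U_\Omega$, so it contains $\mathcal Z$. This proves part 1, and shows that $\mathcal Z'=\mathcal Z$ for an explanation of least cost.

Fix such an explanation. Both models are invariant, so $(g\mathbf U')_\Omega$ and $(g\mathbf U)_\Omega$ lie in $\mathcal Z$ for every $g\in\mathrm{GL}_n$. Fix a row $i'$, and let $z^{\top}$ be row $i'$ of $\mathbf U'-\mathbf U$. Differentiate both maps at the identity in the direction $e_ie_{i'}^{\top}$, and subtract. We find that $(e_iz^{\top})_\Omega$ is tangent to $\mathcal Z$ at $\mathbf U_\Omega$ for every $i$.

By (G2), there are $h^i\in T$ satisfying (11). For $i=i'$ the tangent vector is zero, because $\mathbf U'$ and $\mathbf U$ agree on $\Omega$. So we may take $h^{i'}=0$, and Lemma 3.6 gives $z=0$. As $i'$ was arbitrary, part 2 follows.

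For part 3, delete column $j$ from $\mathbf U=\mathbf U'$. The remaining columns of each source still span its subspace. So the remaining matrix is a generic point of a variety of dimension $\dim\mathcal X-r_{k(j)}$. The competing explanation places it on a variety over $\overline{\mathbb Q}$ of dimension at most $\dim\mathcal X-\dim S'_{k'(j)}$. Therefore
$$\dim S'_{k'(j)}\le r_{k(j)}\quad\text{for every }j.\tag{13}$$

Suppose that a member $S'$ of $\mathbf S'$ is assigned more than $\dim S'$ columns. One of them, say from source $k$, lies in the span of the others. By genericity that span contains $S_k$, and (13) gives $S'=S_k$. Thus a member that is not a true subspace is assigned at most $r_{\max}$ columns. Similarly, if a column from source $k$ is assigned to a true subspace, then that subspace contains $S_k$, and equals it by (13).

Now suppose that exactly $a\ge1$ true subspaces are absent from $\mathbf S'$. They supply more than $a\,r_{\max}$ columns, which require more than $a$ false members. Hence $K'>K$. If none is absent, then $K'\ge K$, and equality forces the true arrangement and the true assignment. □

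**Remark 3.1.** If $l_k-r_k\le l_k/(CL)$ for every $k$, then (10) is the necessary condition of Proposition 3.1 with a factor $1+\varepsilon$. In general, the minimum in (10) is at least $(l_k-r_k)/(CL)$, so the gap is at most logarithmic. A logarithm cannot always be avoided: for $K=1$ and bounded $l$, order $n\log n$ columns are needed just to sample every row. Additional samples only remove explanations, so $l_k$ may be read as a lower bound in the theorem.

**Remark 3.2.** If $\mathcal Y$ is known, there is no need to search over models. One fits an arrangement from $\mathcal Y$ so as to minimize $\sum_j\dim S'_{k'(j)}$. This is a global version of the lowest-dimension-first rule of [3]. When the dimensions are equal, every arrangement in $\mathcal Y$ that fits the data is the true one, up to renumbering.

**Remark 3.3.** Some assumption on the position of the subspaces relative to the axes is needed. If the bases of $S_1$ and $S_2$ differ in only one row, then a column that misses this row fits both, and its source cannot be determined. The clustering statement of [3, Theorem 3.4] needs such an assumption too.

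The following case shows how large the saving can be.

**Corollary 3.8.** *Let $S_1,\dots,S_K$ be generic $r$-dimensional subspaces of a generic $m$-dimensional subspace, where $r<m\le\min\{n,Kr\}$. Draw $c$ columns from each, with $r+1$ samples per column. Assume that $CL\le r+1\le n/C$ and $m-r\ge2CL^2$, and put*
$$c^*=r(m-r)+\frac{m(n-m)}K .$$
*If $c<c^*$, the subspaces are not determined, even when the model and the clusters are known. If $c\ge(1+\varepsilon)c^*$, the conclusions of Theorem 3.7 hold with probability at least $1-\delta$.*

**Proof.** The model has dimension $Kc^*$, so Proposition 3.1 with $B=[K]$ gives the first claim. The function $D(B)=\dim T_B$ is supermodular, vanishes on the empty set and depends only on $|B|$. It is therefore convex in $|B|$, and $D(B)\le|B|c^*$. The minimum in (10) equals one, so (10) holds. Finally, $c\ge r(m-r)\ge C(r+1)L^2$, which gives (9). □

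When $K\ge n/r$, we have $c^*\le2rm$. For example, fix $\varepsilon$ and $\delta$, and take $r=\lceil\log^3n\rceil$, $m=2r$ and $K=\lceil n/r\rceil$. Then $O(\log^6n)$ columns per subspace suffice for large $n$. All the columns of any one source together touch a vanishing fraction of the rows. Each column also has fewer than $m$ samples, so ordinary rank-$m$ completion is impossible. Nevertheless, every subspace and every missing entry is determined.

## 4. Numerical examples

We evaluate the counts for $n=10^5$ and $K=1000$, with $r_k=100$ and $l_k=101$. The three models below are symmetric in the sources. As in Corollary 3.8, the necessary condition with equal $c_k$ then reduces to $c_k\ge\dim\mathcal Y/K$.

| Model | $\dim\mathcal Y$ | Necessary columns per subspace |
|---|---|---:|
| Independent subspaces | $Kr(n-r)$ | 9,990,000 |
| Common part of dimension $r_0=90$ | $r_0(n-r_0)+K(r-r_0)(n-r)$ | 1,007,992 |
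| Common span of dimension $m=500$ | $m(n-m)+Kr(m-r)$ | 89,750 |

The bound of [3] is about $1.0\times10^{10}$ columns per subspace in each case, with more than 200 samples per column. The table shows the leading term of our bound. It is not a guarantee at this particular size, since we have not optimized $C$.

With different dimensions, columns can also be traded between sources. For two nested subspaces $S_1\subset S_2$ and $l_k=r_k+1$, the necessary inequalities are
$$c_1\ge r_1(r_2-r_1),\qquad c_2\ge(r_2-r_1)(n-r_2),$$
$$c_1+c_2\ge r_1(r_2-r_1)+r_2(n-r_2).$$
The third exceeds the sum of the first two by $r_1(n-r_2)$. Under (9) and $r_1\ge CL$, Theorem 3.7 shows that these extra columns may be divided between the two sources in any proportion, up to the factor $1+\varepsilon$.

## 5. Conclusions

We have related the number of columns needed to recover dependent subspaces to their conditional dimensions. For subspaces in general position with respect to the axes, and under (9), the necessary inequalities are sufficient up to a factor $1+\varepsilon$ when $l_k-r_k\le l_k/(CL)$, and up to a logarithmic factor otherwise. In the first range, not knowing the clusters, the dimensions or the dependence structure costs at most that factor $1+\varepsilon$.

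The lower bound concerns recovery of the subspaces, and finding the clusters alone may be easier. Efficient algorithms, noisy data and the exact constant for more heavily sampled columns are not addressed here.
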